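\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A {\L}ojasiewicz Theorem for Conformal Hamiltonian Optimization with Nonsmooth Definable Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum optimizers such as relativistic adaptive gradient descent (RAD) are derived from conformal Hamiltonian systems, on the premise that such systems come to rest. For the nonsmooth nonconvex losses of ReLU networks, existing theory identifies the accumulation points of a trajectory but does not exclude endless drift among them. We exclude it for every locally Lipschitz objective definable in an o-minimal structure. With constant damping and a kinetic energy of order $\gamma>1$ at the origin, which includes the classical and relativistic ones, every bounded trajectory has finite length and converges to a single critical point. The conclusion fails for massless particles. It persists under slowly vanishing damping, and for Nesterov's equation once the damping coefficient exceeds a constant depending only on the dimension. We then prove that stochastic RAD, ADAM and heavy ball converge almost surely on the event that their iterates are bounded. This result requires locally bounded unbiased gradients, learning rates of order $k^{-a}$, and momentum coefficients with $1-\beta_1$ of order $k^{-b}$ and $1-\beta_2\le\lambda(1-\beta_1)$, where $4(1-a)<b\le a\le1$ and $\lambda<4$. The batch size may stay fixed. The main tool is a strengthening of the Kurdyka--{\L}ojasiewicz inequality: at each small energy scale, the objective satisfies an approximate convexity inequality along a uniformly Lipschitz vector field.
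\end{abstract}

\section{Introduction}

Deep reinforcement learning (RL), like most of modern machine learning, trains neural networks (NNs) with momentum. The heavy-ball (HB) method of Polyak \cite{polyak} introduced inertia, and ADAM \cite{adam} added an individual learning rate for each parameter. Maddison et al.\ \cite{maddison} and Fran\c{c}a et al.\ \cite{franca} obtained further optimizers by changing the kinetic energy of a conformal Hamiltonian system. Lyu et al.\ \cite{lyu} turned this idea into a design framework for stable RL and derived relativistic adaptive gradient descent (RAD) from a system of relativistic particles. The framework presupposes that the underlying system settles at a stationary point. The analysis in \cite{lyu} assumes a Lipschitz gradient, whereas its experiments use ReLU networks, whose gradients are discontinuous and whose critical points form continua. On such a landscape a decreasing Hamiltonian does not by itself stop the parameters from wandering.

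For gradient flows the matter is settled. {\L}ojasiewicz \cite{loj} proved that bounded gradient trajectories of analytic functions have finite length. Kurdyka \cite{kurdyka} extended the theorem to o-minimal structures, and Bolte, Daniilidis, Lewis and Shiota \cite{bdl,bdls} extended the underlying Kurdyka--{\L}ojasiewicz (KL) inequality to nonsmooth functions. With inertia, Haraux and Jendoubi \cite{hj98} proved convergence for analytic potentials, and B\'egout, Bolte and Jendoubi \cite{bbj} for definable $C^2$ potentials. These two results are the closest to ours, and both rely on a bounded Hessian. Convexity can replace smoothness \cite{alvarez,acr}. For vanishing damping, convergence is known for convex potentials \cite{acpr,may}, and for smooth ones under a {\L}ojasiewicz inequality adapted to the damping \cite{hj13}. To our knowledge, the nonsmooth nonconvex case has remained open even for HB with constant damping.

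The stochastic theory has the same gap. Tadi\'c \cite{tadic} proved convergence of the iterates of stochastic gradient search under smoothness and a {\L}ojasiewicz inequality. For nonsmooth objectives, the analyses of the subgradient method \cite{ddkl,bp}, HB \cite{rusz,le} and the ADAM family \cite{xiao} show that objective values converge and that accumulation points are critical. Lai and Song \cite{laisong} obtained convergence of bounded subgradient sequences, without noise or momentum, for steps of order $1/k$ in polynomially bounded structures.

This paper proves a {\L}ojasiewicz theorem for inertial dynamics that needs neither smoothness nor convexity. Throughout, the objective is locally Lipschitz and definable in an arbitrary o-minimal structure. There are three contributions.
\begin{enumerate}
\item We construct, on any ball and at each small energy scale, a vector field that plays the part of $\theta-\theta^*$ in the convexity inequality. Its Lipschitz constant depends only on the dimension, and its size is summable over dyadic scales (Theorem~\ref{thm:field}).
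\item We prove that bounded conformal Hamiltonian trajectories have finite length when the kinetic energy has order $\gamma>1$ and the damping is constant or vanishes slowly enough (Theorem~\ref{thm:flow}). Under constant damping, the stable equilibria are exactly the local minimizers. Along bounded solutions of Nesterov's equation with a large enough coefficient, the Hamiltonian reaches its limit at the rate $o(1/t^2)$.
\item We prove that the iterates of stochastic RAD, ADAM and HB almost surely converge if they are bounded. The gradients must be locally bounded and unbiased, and the learning rate and momentum coefficients must follow suitable polynomial schedules. The admissible exponents do not depend on the objective (Theorem~\ref{thm:sto}).
\end{enumerate}

Section~\ref{sec:pre} collects the background. Section~\ref{sec:field} presents the vector field, Section~\ref{sec:flow} treats continuous time, and Section~\ref{sec:sto} treats the stochastic algorithms. Section~\ref{sec:con} concludes. The proofs are in the appendix.

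\section{Preliminaries}\label{sec:pre}
This section specifies the objectives and the dynamics, and recalls a selection theorem. All norms are Euclidean.

\subsection{Definable objectives}
Fix an o-minimal structure on the real field \cite{vdm}. ``Definable'' always refers to it. One such structure contains all semialgebraic functions together with $\exp$ and $\log$. It therefore contains the usual finite-sample losses built from ReLU, max-pooling, tanh and softmax layers. We use the following standard facts.
\begin{itemize}
\item A definable family of nonempty sets has a definable selection (definable choice).
\item A definable function of one variable is $C^1$ and monotone on each of finitely many intervals covering its domain up to finitely many points. In a definable family, the number of intervals is uniformly bounded.
\item A definable set has finitely many connected components, each connected by absolutely continuous paths.
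\end{itemize}

\begin{assumption}\label{as:J}
The objective $J:\R^n\to\R$ is locally Lipschitz and definable. The set-valued map $\D$ is definable and locally bounded, with closed graph and nonempty convex values. For every absolutely continuous curve $q$ and almost every $t$,
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}J(q(t))=\ip{g}{\dot q(t)}\quad\text{for all }g\in\D(q(t)).
\end{equation}
\end{assumption}

Such a map is a conservative field for $J$ \cite{bp}. For every locally Lipschitz definable $J$ one may take the Clarke subdifferential $\D=\partial J$ \cite{bdls,ddkl}. One may also take the convexified field generated by backpropagation \cite{bp}. A point $\theta$ is \emph{critical} if $0\in\D(\theta)$. By \eqref{eq:chain}, $J$ is constant on each component of the critical set, so there are finitely many critical values.

\subsection{Nonsmooth conformal Hamiltonian system}
Let $T\in C^1(\R^n)$ be a kinetic energy, $H(\theta,p)=T(p)+J(\theta)$ the Hamiltonian, and $r(t)>0$ a $C^1$ damping coefficient. A \emph{solution} is a locally absolutely continuous curve $(\theta,p)$ on $[t_0,\infty)$ such that, almost everywhere,
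\begin{equation}\label{eq:flow}
\dot\theta=\nabla T(p),\qquad \dot p=-g-rp,\qquad g(t)\in\D(\theta(t)).
\end{equation}
Solutions need not be unique, and our results apply to all of them. By \eqref{eq:chain},
\begin{equation}\label{eq:diss}
\dot H=-r\ip{p}{\nabla T(p)}.
\end{equation}

\subsection{Lipschitz selections}
We need the Euclidean case of the finiteness principle of Fefferman and Shvartsman.

\begin{proposition}[{\cite[Theorem 1.1]{fs}}]\label{prop:fs}
For each $n$ there is a constant $\Gamma_n$ with the following property. Let $F$ assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has a $2$-Lipschitz selection, then $F$ has a $\Gamma_n$-Lipschitz selection.
\end{proposition}

\section{A Lipschitz substitute for convexity}\label{sec:field}
This section explains why the usual arguments break down and states the inequality that replaces them.

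By \eqref{eq:diss}, damping removes energy only while the particle moves. A convergence proof must therefore show that excess potential energy turns into motion. Smooth proofs do this by differentiating $\ip{p}{\nabla J(\theta)}$, which brings in the Hessian. Convex proofs differentiate $\ip{p}{\theta-\theta^*}$ and use $\ip{g}{\theta-\theta^*}\ge J(\theta)-J(\theta^*)$. Both pair the momentum with a Lipschitz field that points uphill. The KL inequality supplies an uphill direction at each point, but says nothing about how that direction varies. The following theorem supplies the missing regularity.

\begin{theorem}\label{thm:field}
Let Assumption~\ref{as:J} hold, let $\Omega$ be a closed ball, and let $c\in\R$. There exist $\bar E>0$ and an increasing function $\rho$ on $(0,\bar E]$, with
\begin{equation}\label{eq:rho}
E\le\rho(E)\le1,\qquad\int_0^{\bar E}\frac{\rho(E)}{E}\,dE<\infty,
\end{equation}
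such that the following holds. For every $E\in(0,\bar E]$ there is a $\Gamma_n$-Lipschitz field $Y:\R^n\to\R^n$ with $\|Y\|\le\rho(E)$ and
\begin{equation}\label{eq:field}
\ip{g}{Y(\theta)}\ge J(\theta)-c-\frac E4
\qquad\text{whenever }\theta\in\Omega,\ \ J(\theta)-c\le2E,\ \ g\in\D(\theta).
\end{equation}
\end{theorem}

On the level $J=c+E$, \eqref{eq:field} gives $\|g\|\rho(E)/E\ge3/4$, which is the nonsmooth KL inequality. Note that \eqref{eq:field} also holds far below the level $c$, where an inertial trajectory may pass. Since $\rho$ is increasing, \eqref{eq:rho} implies
\begin{equation}\label{eq:dyadic}
\sum_{i\ge1}\rho(2^{-i}h)\le\frac1{\ln2}\int_0^h\frac{\rho(E)}{E}\,dE<\infty,\qquad 0<h\le\bar E.
\end{equation}

The proof has two steps. Proposition~\ref{prop:fs} reduces the existence of $Y$ to a statement about $2^n$ points, and that statement is definable. The worst configuration of points can then be followed as $E\to0$, and the velocities of its points provide the required vectors.

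\begin{remark}
Following a single worst point along the levels is Kurdyka's argument \cite{kurdyka}. Pairing the momentum with a vector field is the classical virial method, which Palamodov \cite{pal} used to study instability for analytic potentials. Lipschitz vector fields also arise from Lipschitz stratifications, which are available in polynomially bounded structures \cite{nv}. Parusi\'nski and Rainer \cite{pr} studied definable Lipschitz selections of affine-set valued maps. The new step here is to apply Kurdyka's argument to the finite configurations in Proposition~\ref{prop:fs}.
\end{remark}

\section{Convergence analysis of conformal Hamiltonian systems}\label{sec:flow}
This section proves that bounded solutions of \eqref{eq:flow} converge, and shows that the hypotheses on mass and damping cannot be dropped.

\subsection{Finite length and long-term stability}
\begin{assumption}\label{as:T}
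The kinetic energy has order $\gamma>1$. That is, $T(0)=0$, and on each ball centered at the origin there is $A\ge1$ with
\begin{equation}\label{eq:T}
\|\nabla T(p)\|\le A\|p\|^{\gamma-1},\qquad\ip{p}{\nabla T(p)}\ge A^{-1}\|p\|^\gamma.
\end{equation}
\end{assumption}

Integrating along rays gives $\|p\|^\gamma/(\gamma A)\le T(p)\le A\|p\|^\gamma$ on that ball. The classical kinetic energy has order $2$. So do the single-particle and multi-particle relativistic energies of \cite{franca,lyu}, after the rest energy is subtracted. The next lemma bounds the time spent and the distance traveled while the excess energy halves.

\begin{lemma}\label{lem:level}
Let Assumptions~\ref{as:J} and \ref{as:T} hold, and take $\Omega,c,\bar E,\rho$ as in Theorem~\ref{thm:field}. Suppose that on $[t',t'']$ a solution has $\theta\in\Omega$, has $p$ in a ball where \eqref{eq:T} holds, and satisfies $E\le H-c\le2E$ with $0<E\le\bar E$. Suppose also that $0\le(\gamma-1)\frac{d}{dt}(1/r)\le1$ there. Put $\tau=\int_{t'}^{t''}r^{1-\gamma}dt$ and $M=r(t'')^{-\gamma}$. Then, with $C_0=C_0(n,\gamma,A)$,
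\begin{equation}\label{eq:level}
\tau\le C_0\big(M+\rho(E)^\gamma E^{1-\gamma}\big),\qquad
\int_{t'}^{t''}\|\dot\theta\|\,dt\le C_0\big(\tau E^{\gamma-1}\big)^{1/\gamma}.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:flow}
Let Assumptions~\ref{as:J} and \ref{as:T} hold. Let $(\theta,p)$ be a bounded solution of \eqref{eq:flow}, and let $A$ be the constant in \eqref{eq:T} for a ball containing its momenta. There is $\varepsilon>0$, depending only on $n,\gamma,A$, such that if
\begin{equation}\label{eq:damp}
0\le\frac{d}{dt}\frac1{r(t)}\le\varepsilon\quad\text{for all large }t,
\end{equation}
then $\int_{t_0}^\infty\|\dot\theta\|\,dt<\infty$ and $(\theta(t),p(t))\to(\theta^*,0)$ for a critical point $\theta^*$. Moreover,
\[
0\le H(\theta(t),p(t))-J(\theta^*)=o\big(s(t)^{-1/(\gamma-1)}\big),\qquad s(t)=\int_{t_0}^tr^{1-\gamma}.
\]
\end{theorem}

Condition \eqref{eq:damp} holds for every constant damping, which is the setting of \cite{lyu}. In that case $p$ is bounded as soon as $\theta$ is. It also holds for $r(t)=r_0t^{-b}$ with any $r_0>0$ and $0<b<1$. Taking $T(p)=\|p\|^2/2$, for which $A=1$, we reach the equation that models Nesterov's method \cite{sbc}.

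\begin{corollary}[Convergence of Nesterov's equation]\label{cor:nes}
For each $n$ there is a constant $r_n$ such that, under Assumption~\ref{as:J} and for $r_0\ge r_n$, every solution of
\[
\ddot\theta+\frac{r_0}{t}\dot\theta\in-\D(\theta)
\]
with bounded $\theta$ has finite length and converges to a critical point $\theta^*$. Moreover, $J(\theta(t))+\frac12\|\dot\theta(t)\|^2-J(\theta^*)=o(1/t^2)$.
\end{corollary}

For smooth convex objectives, convergence and this rate hold for $r_0>3$ \cite{acpr,may}. Corollary~\ref{cor:nes} needs a larger coefficient, but the same coefficient serves all objectives in a given dimension. The next corollary is an inertial and nonsmooth counterpart of a theorem of Absil and Kurdyka \cite{ak}. It includes the non-isolated minimizers of overparameterized networks.

\begin{corollary}[Long-term stability]\label{cor:stab}
Let Assumptions~\ref{as:J} and \ref{as:T} hold, let $r$ be constant, and let $\theta^*$ be critical. The equilibrium $(\theta^*,0)$ of \eqref{eq:flow} is Lyapunov stable if and only if $\theta^*$ is a local minimizer of $J$.
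\end{corollary}

\subsection{The role of rest mass and damping}
Let $J(\theta)=\max\{\|\theta\|-1,0\}$ on $\R^2$, so that $\partial J(\theta)=[0,1]\,\theta$ on the unit circle. A massless relativistic particle has $T(p)=\|p\|$, which corresponds to $\gamma=1$. For constant $r$ and $t\ge0$, the curve
\[
\theta(t)=(\cos t,\sin t),\qquad p(t)=e^{-rt}(-\sin t,\cos t)
\]
satisfies $\dot\theta=p/\|p\|$ and $\dot p+rp=-e^{-rt}\theta\in-\partial J(\theta)$. Its Hamiltonian decays exponentially, yet it circles forever. Positive rest mass is thus essential for the relativistic case of Theorem~\ref{thm:flow}.

For the same $J$, the curve $\theta(t)=(\cos\ln t,\sin\ln t)$ with $t\ge1$ solves $\ddot\theta+\dot\theta/t=-\theta/t^2\in-\partial J(\theta)$. Hence some smallness condition in \eqref{eq:damp} is necessary.

\section{Convergence analysis of stochastic RAD}\label{sec:sto}
This section carries the result over to algorithms. Starting from $\theta_1$, $v_1$ and $y_1\ge0$, consider
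\begin{equation}\label{eq:alg}
\begin{aligned}
v_{k+1}&=\beta_{1,k}v_k+(1-\beta_{1,k})\hat g_k,\\
y_{k+1}&=\beta_{2,k}y_k+(1-\beta_{2,k})\hat g_k^2,\\
\theta_{k+1}&=\theta_k-\alpha_k\nabla_vK(v_{k+1},y_{k+1}),
\end{aligned}
\end{equation}
where $\hat g_k$ is a stochastic gradient and its square is taken element-wise. If the kinetic energy $K$ does not depend on $y$, a step consists of a damping, a kick and a drift, as in the first-order conformal symplectic integrators of \cite{lyu}. Dependence on $y$ accommodates the final form of RAD.

\begin{assumption}\label{as:noise}
The iterates are adapted to a filtration $(\mathcal F_k)$, and $\hat g_k$ is $\mathcal F_{k+1}$-measurable. Almost surely $\|\hat g_k\|\le G(\theta_k)$ for a locally bounded function $G$, and $g_k:=\mathbb E\{\hat g_k\mid\mathcal F_k\}\in\D(\theta_k)$.
\end{assumption}

\begin{assumption}\label{as:K}
The function $K\ge0$ is $C^2$ on $\R^n\times[0,\infty)^n$, and $K(0,y)=0$. There is $\lambda\ge0$ such that, on each bounded set of triples $(v,y,z)$ with $y,z\ge0$, some $c_K>0$ satisfies
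\[
\ip{v}{\nabla_vK(v,y)}+\lambda'\ip{y-z}{\nabla_yK(v,y)}\ge c_K\|v\|^2\quad\text{for all }\lambda'\in[0,\lambda].
\]
\end{assumption}

\begin{assumption}\label{as:step}
The coefficients $\alpha_k>0$ and $\beta_{1,k},\beta_{2,k}\in[0,1]$ are deterministic. With $\nu_k=1-\beta_{1,k}$ and $m_k=\alpha_k/\nu_k$,
\[
\alpha_k=\Theta(k^{-a}),\qquad\nu_k=\Theta(k^{-b}),\qquad1-\beta_{2,k}\le\lambda\nu_k,\qquad m_{k+1}-m_k=o(\alpha_k),
\]
where $4(1-a)<b\le a\le1$.
\end{assumption}

Assumption~\ref{as:noise} covers backpropagation on independently sampled mini-batches of a finite data set, with any batch size. The choice $a=b\in(4/5,1]$ corresponds to constant damping and a shrinking integration step. For $a=1$, every $b\in(0,1]$ is allowed.

A discrete step can cross a kink of $J$, so the energy identity \eqref{eq:diss} is lost. The following quantitative form of \eqref{eq:chain} restores it up to a summable error.

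\begin{lemma}\label{lem:tube}
Let Assumption~\ref{as:J} hold and let $\Omega$ be a closed ball. There is a constant $C$ with the following property. Let $\ell:[0,\tau]\to\Omega$ be affine, let $0<\eta\le1$, and let $g:[0,\tau]\to\R^n$ be measurable. Suppose each $g(s)$ belongs to $\D(z)$ for some $z$ with $\|z-\ell(s)\|\le\eta$. Then
\[
\Big|J(\ell(\tau))-J(\ell(0))-\int_0^\tau\ip{g(s)}{\ell'}\,ds\Big|\le C\eta.
\]
\end{lemma}

Momentum makes this lemma applicable, because the iterates stay within $O(\alpha_k)$ of a line for about $\nu_k^{-1/2}$ consecutive steps.

\begin{theorem}\label{thm:sto}
Let Assumptions~\ref{as:J} and \ref{as:noise}--\ref{as:step} hold. Almost surely on the event $\{\sup_k\|\theta_k\|<\infty\}$, the iterates of \eqref{eq:alg} satisfy
\[
\sum_k\|\theta_{k+1}-\theta_k\|<\infty
\]
and converge to a single critical point.
\end{theorem}

\begin{corollary}[Convergence of RAD, ADAM and HB]\label{cor:rad}
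Let Assumptions~\ref{as:J} and \ref{as:noise} hold. Fix $\alpha,\zeta>0$, $\delta\ge0$, $0<\lambda<4$, $0<\nu<\min\{1,1/\lambda\}$ and $4(1-a)<b\le a\le1$. Update $v_k$ and $y_k$ as in \eqref{eq:alg}, with $\beta_{1,k}=1-\nu k^{-b}$ and $\beta_{2,k}=1-\lambda\nu k^{-b}$, and let
\[
\theta_{k+1}=\theta_k-\alpha k^{-a}\chi_k\frac{v_{k+1}}{\sqrt{\delta^2y_{k+1}+\zeta}}.
\]
Here $\chi_k$ is either $1$ or the bias correction $(1-\prod_{j\le k}\beta_{2,j})^{1/2}/(1-\prod_{j\le k}\beta_{1,j})$. Then the conclusion of Theorem~\ref{thm:sto} holds.
\end{corollary}

This is RAD with a constant symplectic factor $\zeta$. The case $\delta=1$ is ADAM in the form used in \cite{lyu}, and $\delta=0$ is HB. Theorem~\ref{thm:sto} also covers the original first-order RAD update and relativistic gradient descent under the same schedules. Their kinetic energies are $\delta^{-2}\sum_i(\sqrt{\delta^2v_i^2+1}-1)$ and $\delta^{-2}(\sqrt{\delta^2\|v\|^2+1}-1)$.

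\begin{remark}
The momentum coefficients here tend to one. With constant coefficients and a fixed batch size, ADAM can miss the minimizer even on convex problems \cite{reddi}. The limit in Theorem~\ref{thm:sto} is critical for $\D$, and is Clarke critical when $\D=\partial J$. The theorem concerns a fixed objective, so it does not cover temporal-difference updates with moving targets.
\end{remark}

\section{Conclusion}\label{sec:con}
At every small energy scale, a locally Lipschitz definable function obeys an approximate convexity inequality along a Lipschitz vector field. This gives convergence of bounded conformal Hamiltonian trajectories for kinetic energies of order above one, and of bounded stochastic RAD, ADAM and HB iterates under polynomial schedules. Two quantitative questions remain. The threshold $r_n$ in Corollary~\ref{cor:nes} inherits the constant of the selection theorem, and we do not know whether $r_0>3$ always suffices. We also do not know whether the restriction $b>4(1-a)$ is sharp.

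\appendix

\subsection{Proof of Theorem~\ref{thm:field}}
We may take $c=0$. Let $N=2^n$ and $S_E=\{\theta\in\Omega:J(\theta)\le2E\}$. If some $S_E$ is empty, take $Y=0$ and $\rho(E)=E$ for small $E$. Assume from now on that none is empty.

\emph{Step 1: definable functions of one variable.} Let $\varphi$ be bounded and definable near $0^+$. We claim that, as $E\to0^+$,
\begin{equation}\label{eq:germ}
|E\varphi'|\le|\varphi|+o(E),\qquad\text{and}\qquad E\varphi'\ge\varphi-o(E)\ \text{ if }\varphi\le2E.
\end{equation}
Both $\varphi/E$ and $\varphi'$ have limits in $[-\infty,\infty]$. If the first limit is finite, l'H\^opital's rule shows that the two agree. Then $E\varphi'=\varphi+o(E)$, and \eqref{eq:germ} follows.

Otherwise $|\varphi|/E\to\infty$, so this quotient is a decreasing function of $E$ near $0$. Hence $E|\varphi|'\le|\varphi|$. The positive function $E|\varphi|$ tends to $0$ and is therefore increasing, so $E|\varphi|'\ge-|\varphi|$. Thus $|E\varphi'|\le|\varphi|$. If moreover $\varphi\le2E$, then $\varphi<0$ in this case, and $E\varphi'\ge\varphi$.

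\emph{Step 2: the finite problem.} For $q=(q_1,\dots,q_N)\in S_E^N$, call vectors $w_1,\dots,w_N$ \emph{admissible} if, for all $i$ and $j$,
\[
\|w_i-w_j\|\le2\|q_i-q_j\|,\qquad\ip{g}{w_i}\ge J(q_i)-E/4\quad\text{for all }g\in\D(q_i).
\]
Let $R(E,q)$ be the smaller of $1$ and the infimum of $\max_i\|w_i\|$ over admissible vectors, where $\inf\emptyset=\infty$. Let $\rho_0(E)=\sup_{q\in S_E^N}R(E,q)$. Both functions are definable. By definable choice there is a definable curve $q(E)\in S_E^N$ with $R(E,q(E))\ge\rho_0(E)/2$. Near $0$ its coordinates are $C^1$, bounded and monotone, so each $\|q_i'\|$ is integrable there.

\emph{Step 3: admissible vectors along the curve.} Write $i\sim j$ if $\|q_i(E)-q_j(E)\|=o(E)$. This is an equivalence relation. Let $\bar\imath$ denote a fixed representative of the class of $i$, and set
\[
w_i=E\,q_{\bar\imath}'(E).
\]
If $i\sim j$, then $w_i=w_j$. If not, $\|q_i-q_j\|/E$ has a positive or infinite limit. Applying \eqref{eq:germ} to each coordinate of $q_{\bar\imath}-q_{\bar\jmath}$ gives, for small $E$,
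\[
\|w_i-w_j\|\le\|q_{\bar\imath}-q_{\bar\jmath}\|+o(E)\le\|q_i-q_j\|+o(E)\le2\|q_i-q_j\|.
\]
The set of $E$ at which \eqref{eq:chain} fails for the curve $q_i$ is definable and null, hence finite. By \eqref{eq:germ}, $E(q_{\bar\imath}-q_i)'=o(E)$. The field $\D$ is bounded on $\Omega$. Therefore, uniformly in $g\in\D(q_i(E))$,
\[
\ip{g}{w_i}=E\,(J\circ q_i)'+o(E)\ge J(q_i)-o(E),
\]
where the last step is the second part of \eqref{eq:germ}. So the $w_i$ are admissible for small $E$, and
\[
\rho_0(E)\le2E\max_i\|q_i'(E)\|.
\]
Consequently $\rho_0(E)/E$ is integrable near $0$. The definable function $\rho_0$ has a limit at $0$, which must then be $0$. The function $\rho(E)=\rho_0(E)+E$ is definable and positive and tends to $0$. Hence it is increasing and satisfies \eqref{eq:rho} on some interval $(0,\bar E]$.

\emph{Step 4: selection.} Fix $E\le\bar E$. Since $\rho_0(E)<\rho(E)\le1$, \emph{every} tuple in $S_E^N$ has admissible vectors of norm at most $\rho(E)$. Thus the compact convex sets
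\[
F(\theta)=\big\{w:\ \|w\|\le\rho(E),\ \ \ip{g}{w}\ge J(\theta)-E/4\text{ for all }g\in\D(\theta)\big\},\qquad\theta\in S_E,
\]
are nonempty and have a $2$-Lipschitz selection over any $N$ points. Proposition~\ref{prop:fs} gives a $\Gamma_n$-Lipschitz selection on $S_E$. Extend it to $\R^n$ by Kirszbraun's theorem and compose with the projection onto the ball of radius $\rho(E)$. The result is the required field $Y$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:level}}
Put $\mu=1/r$ and use the time $s$ given by $ds=\mu^{\gamma-1}dt$. Primes denote $d/ds$. The interval $[t',t'']$ becomes an interval $I$ of length $\tau$, which we may assume positive. Define
\[
w=\|p\|/\mu,\qquad\pi=\mu^{\gamma-1}p.
\]
Then $\pi'=-g-(1-(\gamma-1)\dot\mu)\,p/\mu$, and $\mu^\gamma\le M$ on $I$. From \eqref{eq:diss} and \eqref{eq:T},
\[
\|\theta'\|\le Aw^{\gamma-1},\qquad H'\le-w^\gamma/A,\qquad T(p)\le AMw^\gamma,\qquad\|\pi\|\le Mw,\qquad\|\pi'+g\|\le w.
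\]
Since $H$ drops by at most $E$, we have $\int_Iw^\gamma\le AE$. Set $W=(AE/\tau)^{1/\gamma}$. H\"older's inequality gives $\int_Iw\le\tau W$ and $\int_I\|\theta'\|\le A\tau W^{\gamma-1}$. The latter is the second bound in \eqref{eq:level}.

Let $Y$ be the field of Theorem~\ref{thm:field} at scale $E$. Since $J-c\le H-c\le2E$, inequality \eqref{eq:field} gives
\[
\ip{g}{Y(\theta)}\ge H-c-T(p)-E/4\ge3E/4-AMw^\gamma.
\]
Hence, almost everywhere on $I$,
\[
\ip{\pi}{Y(\theta)}'\le-3E/4+\rho w+(\Gamma_n+1)AMw^\gamma,\qquad\rho=\rho(E).
\]
The first and the last third of $I$ each contain a point where $w\le3W$. Integrating between these two points yields
\[
\tau E/4\le6M\rho W+\rho\tau W+(\Gamma_n+1)A^2ME.
\]
If $\tau\ge8(\Gamma_n+1)A^2M$, it follows that $\tau E/8\le2\rho\tau W$. Then $W\ge E/(16\rho)$, so $\tau=AE/W^\gamma\le16^\gamma A\rho^\gamma E^{1-\gamma}$. In either case the first bound in \eqref{eq:level} holds. \hfill$\square$

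\subsection{Proof of Theorem~\ref{thm:flow}}
Choose $\varepsilon>0$ so that $(\gamma-1)\varepsilon\le1$ and $1-\gamma\varepsilon C_0\ge2^{-(\gamma-1)/2}$. The Hamiltonian decreases to a limit $c$. Apply Theorem~\ref{thm:field} with this $c$ and a ball containing the trajectory $\theta$.

If $H=c$ at a finite time, then $p=0$ afterwards by \eqref{eq:diss}, and $\theta$ is eventually constant. Otherwise, increase $t_0$ so that \eqref{eq:damp} holds from $t_0$ on and $h=H(t_0)-c\le\bar E$. This changes $s(t)$, which tends to infinity, only by a constant. Let $E_i=2^{-i}h$, and let $t_i$ be the first time $t\ge t_0$ at which $H-c=E_i$. Put
\[
\tau_i=s(t_i)-s(t_{i-1}),\qquad M_i=r(t_i)^{-\gamma},\qquad\rho_i=\rho(E_i),\qquad x_i=\big(M_iE_i^{\gamma-1}\big)^{1/\gamma}.
\]
We have $\frac{d}{ds}r^{-\gamma}=\gamma\frac{d}{dt}(1/r)\le\gamma\varepsilon$. Lemma~\ref{lem:level} on $[t_{i-1},t_i]$ therefore gives
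\[
M_i\le M_{i-1}+\gamma\varepsilon C_0\big(M_i+\rho_i^\gamma E_i^{1-\gamma}\big).
\]
Multiply by $E_i^{\gamma-1}$ and use the choice of $\varepsilon$. This gives $x_i^\gamma\le2^{-(\gamma-1)/2}x_{i-1}^\gamma+2^{(\gamma-1)/2}\rho_i^\gamma$, and hence
\[
x_i\le2^{-(\gamma-1)/(2\gamma)}x_{i-1}+\sqrt2\,\rho_i.
\]
By \eqref{eq:dyadic}, $\sum\rho_i<\infty$, so $\sum x_i<\infty$. By Lemma~\ref{lem:level},
\[
\big(\tau_iE_i^{\gamma-1}\big)^{1/\gamma}\le C_0^{1/\gamma}(x_i+\rho_i).
\]
The second bound in \eqref{eq:level} now shows that the total length is finite. Also $\tau_i=o(E_i^{1-\gamma})$, and summing gives $s(t_i)=o(E_i^{1-\gamma})$. On $[t_{i-1},t_i]$ we have $s(t)(H-c)^{\gamma-1}\le s(t_i)(2E_i)^{\gamma-1}$, so $H-c=o(s^{-1/(\gamma-1)})$.

In both cases $\theta(t)$ has a limit $\theta^*$, and $T(p)\to c-J(\theta^*)$. Since $\|\dot\theta\|\ge\|p\|^{\gamma-1}/A$ and $\|\dot\theta\|$ is integrable, $\liminf\|p\|=0$. Hence $c=J(\theta^*)$ and $p\to0$. As $r$ is bounded, \eqref{eq:flow} gives $\int_t^{t+1}g\to0$. The map $\D$ is upper semicontinuous and $\D(\theta^*)$ is compact and convex, so $0\in\D(\theta^*)$. \hfill$\square$

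\subsection{Proof of Corollary~\ref{cor:nes}}
Take $T(p)=\|p\|^2/2$, so that $\gamma=2$ and $A=1$. Since $H$ decreases and $\theta$ is bounded, $p$ is bounded. For $r(t)=r_0/t$ we have $\frac{d}{dt}(1/r)=1/r_0$ and $s(t)=(t^2-t_0^2)/(2r_0)$. Apply Theorem~\ref{thm:flow} with $r_n=1/\varepsilon$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:stab}}
Let $c=J(\theta^*)$. Suppose that $J\ge c$ on a closed ball $\Omega$ centered at $\theta^*$. Consider a solution starting near $(\theta^*,0)$, with $h=H(t_0)-c$. While $\theta\in\Omega$ we have $T(p)\le h$, so by continuity $p$ stays in the unit ball and is $O(h^{1/\gamma})$. Lemma~\ref{lem:level} bounds the length of this part of the trajectory by
\[
C\sum_{i\ge1}\Big((2^{-i}h)^{1-1/\gamma}+\rho(2^{-i}h)\Big),
\]
where $C$ does not depend on the solution. No length is added when $H=c$, since then $p=0$. By \eqref{eq:dyadic}, the bound tends to $0$ with $h$. Solutions starting close enough to $(\theta^*,0)$ thus never leave $\Omega$ and remain as close to $(\theta^*,0)$ as we wish.

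Conversely, suppose $\theta^*$ is not a local minimizer. There are finitely many critical values, so on a small closed ball $\Omega$ around $\theta^*$ all critical points have value $c$. Start at rest at a point arbitrarily close to $\theta^*$ where $J<c$. If a solution stayed in $\Omega$, Theorem~\ref{thm:flow} would give a critical point in $\Omega$ with value below $c$. This is impossible, so the equilibrium is unstable. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tube}}
For each $s$, the set $\{(z,g):\|z-\ell(s)\|\le\eta,\ g\in\D(z)\}$ is compact. Choose a pair $(z(s),g^+(s))$ in it that maximizes $\ip{g}{\ell'}$. By definable choice, this can be done definably in $s$ and in the parameters $(\ell(0),\ell',\tau,\eta)$.

Consider the coordinates of $z-\ell$ and the function $J\circ z-J\circ\ell$. Each is bounded by $C\eta$, because $J$ is Lipschitz on the unit neighborhood of $\Omega$. Each is $C^1$ and monotone on finitely many intervals, whose number is bounded independently of the parameters. The integral of the absolute value of each derivative is therefore at most $C\eta$. Applying \eqref{eq:chain} to $z$ on these intervals gives, for almost every $s$,
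\[
\ip{g^+}{\ell'}=(J\circ\ell)'+(J\circ z-J\circ\ell)'-\ip{g^+}{(z-\ell)'}.
\]
Since $g^+$ is bounded, we obtain
\[
\int_0^\tau\ip{g}{\ell'}\,ds\le\int_0^\tau\ip{g^+}{\ell'}\,ds\le J(\ell(\tau))-J(\ell(0))+C\eta.
\]
Choosing a minimizer in place of a maximizer gives the opposite bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sto}}
Write $K_k=K(v_k,y_k)$, $u_k=\nabla_vK(v_k,y_k)$ and $\xi_k=\hat g_k-g_k$. Since $b>4(1-a)$, we can fix $\sigma$ with
\[
1-a<\sigma<a+b/2-1.
\]
Put $e_k=k^{-\sigma}$. Note that $0<\sigma<a-1/2$, because $b\le1$.

\emph{Step 1: the noise.} For an integer $B$, multiply $\xi_k$ and $\ip{u_k}{\xi_k}$ by the indicator of $\{\|(\theta_k,v_k,y_k)\|\le B\}$. This produces bounded martingale differences. Since $\sum(k^\sigma\alpha_k)^2<\infty$, their series with weights $k^\sigma\alpha_k$ converge almost surely.

If $(\theta_k)$ is bounded, so are $(\hat g_k)$, $(v_k)$ and $(y_k)$, and for some $B$ all the indicators equal one. Abel summation then gives, almost surely on this event,
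\begin{equation}\label{eq:noise}
R_k:=\sum_{j\ge k}\alpha_j\xi_j=o(e_k),\qquad\sum_{j\ge k}\alpha_j\ip{u_j}{\xi_j}=o(e_k).
\end{equation}
Fix such a sample path. The rest of the proof is deterministic. Constants may depend on the path, and all indices are large. By Assumption~\ref{as:K}, $\nabla_vK(0,y)=0$. Hence
\[
K_k\le C\|v_k\|^2,\qquad\|u_k\|\le C\|v_k\|,\qquad\|u_{k+1}-u_k\|\le C\nu_k.
\]
The sequence $m_k$ is bounded, because $b\le a$.

\emph{Step 2: a discrete chain rule.} We claim that, uniformly in $l>k$,
\begin{equation}\label{eq:dchain}
J(\theta_l)-J(\theta_k)+\sum_{j=k}^{l-1}\alpha_j\ip{g_j}{u_j}=O\big(k^{1-a-b/2}\big).
\end{equation}
First let $l-k\le\lceil k^{b/2}\rceil$. Put $s_j=\sum_{i=k}^{j-1}\alpha_i$ and $\ell(s)=\theta_k-su_k$. For $k\le j\le l$ we have $\|u_j-u_k\|\le Ck^{-b/2}$ and $s_j\le Ck^{b/2-a}$. Hence $\|\theta_j-\ell(s_j)\|\le Ck^{-a}$. For $j<l$, the same bound holds for $\|\theta_j-\ell(s)\|$ on $[s_j,s_{j+1})$.

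Apply Lemma~\ref{lem:tube} with $g(s)=g_j$ on $[s_j,s_{j+1})$ and $\eta=Ck^{-a}$. Replacing $\ell(s_l)$ by $\theta_l$ and $u_k$ by $u_j$ costs a further $O(k^{-a})$. So the left side of \eqref{eq:dchain} is $O(k^{-a})$ for such a block.

In general, split $[k,l)$ into consecutive blocks, where a block starting at $i$ has length $\lceil i^{b/2}\rceil$ and only the last may be shorter. The error of a full block is at most $C\sum j^{-a-b/2}$, summed over that block. The last block contributes $O(k^{-a})$. Since $a+b/2>1$, this proves \eqref{eq:dchain}.

\emph{Step 3: the energy.} Let $H_k=J(\theta_k)+m_kK_k$. Taylor's formula and Assumption~\ref{as:K}, with $z=\hat g_k^2$ and $\lambda'=(1-\beta_{2,k})/\nu_k$, give
\[
m_k(K_{k+1}-K_k)\le\alpha_k\ip{u_k}{\hat g_k}-c_K\alpha_k\|v_k\|^2+C\alpha_k\nu_k.
\]
Also $|m_{k+1}-m_k|K_{k+1}\le o(\alpha_k)(\|v_k\|^2+\nu_k^2)$. Sum these bounds and use \eqref{eq:noise} and \eqref{eq:dchain}. For large $k$ and all $l>k$ we get
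\begin{equation}\label{eq:denergy}
H_l-H_k+\frac{c_K}2\sum_{j=k}^{l-1}\alpha_j\|v_j\|^2\le e_k.
\end{equation}
Thus $\limsup H_l\le\liminf H_k$, and the bounded sequence $H_k$ has a limit $c$. Define
\[
\Phi_k=\sup_{j\ge k}H_j-c+e_k,\qquad w_k=\|v_k\|+\|v_{k+1}\|.
\]
Then $\Phi_k$ decreases strictly to $0$. By \eqref{eq:denergy} and $\alpha_j\le C\alpha_{j+1}$,
\begin{equation}\label{eq:Phi}
\Phi_k-2e_k\le H_k-c\le\Phi_k,\qquad\sum_{j\ge k}\alpha_jw_j^2\le C\Phi_k.
\end{equation}
For small $E=2^{-i}$, divide the indices with $E<\Phi_k\le2E$ into two intervals of integers. Let $I_E^0$ contain those with $e_k>E/8$, and let $I_E$ contain the rest. On either interval, $\sum\alpha_kw_k^2\le CE$.

\emph{Step 4: indices dominated by the errors.} Fix $\kappa$ with $(1-a)/\sigma<\kappa<1$. On $I_E^0$ we have $k<(8/E)^{1/\sigma}$, so $\sum_{I_E^0}\alpha_k\le CE^{-\kappa}$. The Cauchy--Schwarz inequality gives
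\begin{equation}\label{eq:I0}
\sum_{k\in I_E^0}\alpha_kw_k\le CE^{(1-\kappa)/2}.
\end{equation}

\emph{Step 5: the remaining indices.} Apply Theorem~\ref{thm:field} with the level $c$ and a ball containing all iterates. Let $Y$ be the field at scale $E$, and write $Y_k=Y(\theta_k)$ and $\rho=\rho(E)$. On $I_E$, \eqref{eq:Phi} gives $3E/4\le H_k-c\le2E$. Hence $J(\theta_k)-c\le2E$ and
\[
\ip{g_k}{Y_k}\ge E/2-Cw_k^2.
\]
Define $\pi_k=m_kv_k+R_k$. Then $\pi_{k+1}-\pi_k=\alpha_k(g_k-v_k)+(m_{k+1}-m_k)v_{k+1}$, so for all large $k$
\begin{equation}\label{eq:pi}
\|\pi_{k+1}-\pi_k-\alpha_kg_k\|\le C\alpha_kw_k.
\end{equation}
For $k\in I_E$, both $\|\pi_k\|$ and $\|\pi_{k+1}\|$ are at most $Cw_k+E$, and $\|Y_{k+1}-Y_k\|\le C\alpha_kw_k$. Now use $E\le\rho$ and the identity
\[
\ip{\pi_{k+1}-\pi_k}{Y_k}=\ip{\pi_{k+1}}{Y_{k+1}}-\ip{\pi_k}{Y_k}-\ip{\pi_{k+1}}{Y_{k+1}-Y_k}.
\]
We obtain
\begin{equation}\label{eq:dvirial}
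\alpha_kE/2\le\ip{\pi_{k+1}}{Y_{k+1}}-\ip{\pi_k}{Y_k}+C\alpha_k\big(w_k^2+\rho w_k\big),\qquad k\in I_E.
\end{equation}

Let $\tau=\sum_{I_E}\alpha_k$ and $\Lambda=\sum_{I_E}\alpha_kw_k$. Suppose $\tau\ge1$. Since $\alpha_k\le1/12$ for large $k$, we can split $I_E$ into three consecutive parts, each with $\sum\alpha_k\ge\tau/4$. Choose $k_1$ in the first part and $k_2$ in the third, with $w_{k_1},w_{k_2}\le4\Lambda/\tau\le4\Lambda$. Summing \eqref{eq:dvirial} over $k_1\le k<k_2$ and using $\rho\le1$ gives
\[
\tau E\le C(E+\rho\Lambda).
\]
This inequality is trivial when $\tau<1$. By Cauchy--Schwarz, $\Lambda^2\le C\tau E\le C(E+\rho\Lambda)$. Therefore
\begin{equation}\label{eq:I1}
\sum_{k\in I_E}\alpha_kw_k\le C\big(\sqrt E+\rho(E)\big).
\end{equation}

\emph{Step 6: conclusion.} Sum \eqref{eq:I0} and \eqref{eq:I1} over $E=2^{-i}$. By \eqref{eq:dyadic}, $\sum\alpha_kw_k<\infty$. Since $\|\theta_{k+1}-\theta_k\|\le C\alpha_kw_k$, the iterates have finite length and a limit $\theta^*$.

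The sequence $\pi_k$ is bounded, so by \eqref{eq:pi} the partial sums of $\sum\alpha_kg_k$ are bounded. As $\sum\alpha_k=\infty$, the $\alpha$-weighted averages of $g_k$ tend to $0$. The distance from $g_k$ to the compact convex set $\D(\theta^*)$ also tends to $0$. Hence $0\in\D(\theta^*)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rad}}
Take $K(v,y)=\frac12\sum_iv_i^2(\delta^2y_i+\zeta)^{-1/2}$ and $\alpha_k=\alpha k^{-a}\chi_k$. Then $\ip{v}{\nabla_vK}=2K$, and for $y,z\ge0$,
\[
\ip{y-z}{\nabla_yK}=-\sum_i\frac{\delta^2v_i^2(y_i-z_i)}{4(\delta^2y_i+\zeta)^{3/2}}\ge-\frac K2.
\]
The expression in Assumption~\ref{as:K} is thus at least $(2-\lambda/2)K$. Since $\lambda<4$, this is at least $c_K\|v\|^2$ on bounded sets.

If $\chi_k=1$, then $m_k=(\alpha/\nu)k^{b-a}$. This is constant when $b=a$. Otherwise $b<1$, and its increments are $O(k^{b-a-1})=o(\alpha_k)$. With bias correction, both products tend to $0$, so their increments are $o(\nu_k)$. Hence $\chi_k\to1$ and $\chi_{k+1}-\chi_k=o(\nu_k)$, which again gives $m_{k+1}-m_k=o(\alpha_k)$. Assumption~\ref{as:step} holds, and Theorem~\ref{thm:sto} applies. \hfill$\square$

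\begin{thebibliography}{99}
\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\bibitem{adam} D. P. Kingma and J. Ba, ``Adam: A method for stochastic optimization,'' in \emph{ICLR}, 2015.
\bibitem{maddison} C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet, ``Hamiltonian descent methods,'' arXiv:1809.05042, 2018.
\bibitem{franca} G. Fran\c{c}a, J. Sulam, D. P. Robinson, and R. Vidal, ``Conformal symplectic and relativistic optimization,'' in \emph{NeurIPS}, 2020.
\bibitem{lyu} Y. Lyu, X. Zhang, S. E. Li, J. Duan, L. Tao, Q. Xu, L. He, and K. Li, ``Conformal symplectic optimization for stable reinforcement learning,'' arXiv:2412.02291, 2024.
\bibitem{loj} S. {\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
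\bibitem{kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol. 48, 1998.
\bibitem{bdl} J. Bolte, A. Daniilidis, and A. Lewis, ``The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol. 17, 2007.
\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol. 18, 2007.
\bibitem{hj98} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol. 144, 1998.
\bibitem{bbj} P. B\'egout, J. Bolte, and M. A. Jendoubi, ``On damped second-order gradient systems,'' \emph{J. Differential Equations}, vol. 259, 2015.
\bibitem{alvarez} F. Alvarez, ``On the minimizing property of a second order dissipative system in Hilbert spaces,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
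\bibitem{acr} H. Attouch, A. Cabot, and P. Redont, ``The dynamics of elastic shocks via epigraphical regularization of a differential inclusion,'' \emph{Adv. Math. Sci. Appl.}, vol. 12, 2002.
\bibitem{acpr} H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont, ``Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity,'' \emph{Math. Program.}, vol. 168, 2018.
\bibitem{may} R. May, ``Asymptotic for a second-order evolution equation with convex potential and vanishing damping term,'' \emph{Turkish J. Math.}, vol. 41, 2017.
\bibitem{hj13} A. Haraux and M. A. Jendoubi, ``Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term,'' \emph{Evol. Equ. Control Theory}, vol. 2, 2013.
\bibitem{tadic} V. B. Tadi\'c, ``Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
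\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, ``Stochastic subgradient method converges on tame functions,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\bibitem{bp} J. Bolte and E. Pauwels, ``Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning,'' \emph{Math. Program.}, vol. 188, 2021.
\bibitem{rusz} A. Ruszczy\'nski, ``Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization,'' \emph{Optim. Lett.}, vol. 14, 2020.
\bibitem{le} T. Le, ``Nonsmooth nonconvex stochastic heavy ball,'' \emph{J. Optim. Theory Appl.}, vol. 201, 2024.
\bibitem{xiao} N. Xiao, X. Hu, X. Liu, and K.-C. Toh, ``Adam-family methods for nonsmooth optimization with convergence guarantees,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{laisong} L. Lai and M. Song, ``On the diameter of subgradient sequences in o-minimal structures,'' arXiv preprint, 2025.
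\bibitem{vdm} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\bibitem{fs} C. Fefferman and P. Shvartsman, ``Sharp finiteness principles for Lipschitz selections,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.
\bibitem{pal} V. P. Palamodov, ``Stability of motion and algebraic geometry,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol. 168, 1995.
\bibitem{nv} N. Nguyen and G. Valette, ``Lipschitz stratifications in o-minimal structures,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 49, 2016.
\bibitem{pr} A. Parusi\'nski and A. Rainer, ``Definable Lipschitz selections for affine-set valued maps,'' arXiv preprint, 2023.
\bibitem{sbc} W. Su, S. Boyd, and E. J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{ak} P.-A. Absil and K. Kurdyka, ``On the stable equilibrium points of gradient systems,'' \emph{Systems Control Lett.}, vol. 55, 2006.
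\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, ``On the convergence of Adam and beyond,'' in \emph{ICLR}, 2018.
\end{thebibliography}

\end{document}
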